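\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry,times,hyperref}

\newcommand{\xhdr}[1]{\paragraph*{\bf #1.}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Unavoidable Trade-Offs Between Calibration and\\ Pairwise Fairness in Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk scores are often used to put people in order. A standard fairness condition for such an order asks that the chance of ranking a pair the wrong way be independent of the groups its two members belong to. We prove that a score calibrated within groups can meet this condition only if it predicts perfectly or the groups have equal base rates. We also find the exact factor by which the condition must fail otherwise, and we characterize, up to scale, the misranking rates that calibrated scores can produce for two groups. The characterization shows that one common relaxation of the condition is compatible with calibration at all base rates, while another has a sharp threshold. Under a monotonicity assumption on hazards, the impossibility extends to real-valued outcomes and censored survival times.
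\end{abstract}

\section{Introduction}

Many decisions based on risk scores are comparative. The decision-maker has a limited supply of treatment, supervision or attention, and uses the scores to determine who comes first. A person is then harmed by an error when they are placed on the wrong side of someone else.

\xhdr{Three settings in which scores become rankings}
In criminal justice, Kallus and Zhou \cite{kz} studied an approximately calibrated score trained on the COMPAS data. It ordered Black defendants among themselves about as accurately as it ordered white defendants among themselves. On pairs containing one defendant from each group, however, its accuracy was $0.60$ or $0.81$, depending on which of the two went on to reoffend. In recommendation, Beutel et al.\ \cite{beutel} measured how often a clicked item is ranked above an unclicked one, and found that this depended on the groups of the items. In medicine, Wang et al.\ \cite{wang} have proposed auditing survival models by asking, for each ordered pair of groups, how often the patient whose event comes first is given the higher priority.

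\xhdr{Guarantees for rankings}
These examples suggest two guarantees. One is calibration within groups, which lets a decision-maker read a score without knowing whose it is. The other is that the rate of misranking should be the same for all pairs of groups. Narasimhan et al.\ \cite{ncgw} call this \emph{pairwise equal opportunity}.

For scores evaluated one person at a time, Kleinberg, Mullainathan and Raghavan \cite{kmr} showed that calibration conflicts with equality of errors. The corresponding question for pairs has, to our knowledge, remained unanswered. Beutel et al.\ showed by example that calibration does not \emph{imply} pairwise fairness \cite[Lemma 1]{beutel}, which leaves open whether a better-designed score could have both properties. Korevaar et al.\ \cite{korevaar} describe the tension between the two kinds of criteria as an extension of the one in classification. But the theorem of \cite{kmr} does not apply directly. It concerns averages of scores, whereas misranking rates depend only on their order.

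\xhdr{The present work: From total scores to total misrankings}
The key idea in \cite{kmr} is that calibration allows positive instances to be counted by adding up scores, which yields an identity that the error rates must obey. We apply this idea to pairs. Counting misranked pairs by their scores turns the count into an inner product. A suitable combination of the disparities in misranking then equals the squared distance between the groups' false positive curves. As a result, a few numerical conditions on pairs force whole distributions to coincide.

\subsection{Formulating the Conditions}

Each person has a group $t\in\{1,2\}$, a class $Y\in\{0,1\}$ (negative or positive), and a score $S\in[0,1]$. We write $\Pr_t$ and $\E_t$ for probability and expectation in group $t$. The \emph{base rate} is $\rho_t=\E_t Y$, which we assume lies in $(0,1)$. Let $o_t=\rho_t/(1-\rho_t)$, and number the groups so that the \emph{odds ratio} $R=o_1/o_2$ is at least $1$. A score gives \emph{perfect prediction} if $S=Y$ almost surely in both groups.

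Everything below depends only on the distribution of $(S,Y)$ in each group. Our negative results therefore hold whatever features or randomization produce the score. Our positive results assert that a distribution with the given base rates exists. They do not assert that it can be reached from a given set of features.

\xhdr{Misranking rates}
Let $\kappa(s,s')$ be $1$ if $s<s'$, $1/2$ if $s=s'$, and $0$ if $s>s'$. Draw $(S,Y)$ from group $g$ and, independently, $(S',Y')$ from group $h$. The \emph{misranking rate} is
\[
r_{gh}=\E\,[\,\kappa(S,S')\mid Y=1,\ Y'=0\,].
\]
This is the probability that a positive member of $g$ is ranked below a negative member of $h$, with ties broken at random. Thus $1-r_{tt}$ is the area under the ROC curve (AUC) in group $t$, and $1-r_{12}$ and $1-r_{21}$ are the xAUC values of \cite{kz}. We write $r_{\max}$ and $r_{\min}$ for the largest and smallest of the rates.

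\xhdr{Fairness properties for rankings}
We consider three conditions.
\begin{itemize}
\item[(A)] \emph{Calibration within groups}: $\E_t[Y\mid S]=S$ for each $t$.
\item[(B)] \emph{Pairwise balance for the negative class}: $r_{g1}=r_{g2}$ for each $g$. A negative person's chance of being placed above a positive member of a given group does not depend on their own group.
\item[(C)] \emph{Pairwise balance for the positive class}: $r_{1h}=r_{2h}$ for each $h$.
\end{itemize}
Together, (B) and (C) say that all four rates are equal, which is pairwise equal opportunity.

\subsection{Determining Which Rankings Are Possible}

A perfect score satisfies all three conditions. So does the constant score $\rho_1$ when $\rho_1=\rho_2$. Our first theorem shows that perfect prediction or equal base rates are necessary, and it identifies what each balance condition demands separately.

\begin{theorem}\label{thm:exact}
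Suppose a score satisfies (A). Then (B) holds if and only if the negative classes of the two groups have the same distribution of scores, and (C) holds if and only if the positive classes do. If (A), (B) and (C) all hold, then the score gives perfect prediction or the base rates are equal.
\end{theorem}

Next we ask how nearly the conditions can be met. The \emph{calibration error} in group $t$ is $\eps_t=\E_t\big|\E_t[Y\mid S]-S\big|$.

\begin{theorem}\label{thm:approx}
\leavevmode
\begin{itemize}
\item[(i)] Every score satisfying (A) has
\[
r_{\max}\ \ge\ \frac12\Big(\sqrt R+\frac1{\sqrt R}\Big)\,r_{\min}.
\]
This factor is the best possible for every choice of base rates. Both statements hold for any number of groups, with $R$ the largest odds ratio between two of them.
\item[(ii)] If $\eps_1$, $\eps_2$ and $r_{\max}-r_{\min}$ are all at most $\eps$, then $r_{\max}(\rho_1-\rho_2)^2\le3\eps$. Hence $r_{\max}$ or $|\rho_1-\rho_2|$ is at most $(3\eps)^{1/3}$. The exponent $1/3$ is the best possible.
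\end{itemize}
\end{theorem}

The unavoidable disparity is small when the base rates are close. The factor in (i) is about $1.02$ for base rates $0.5$ and $0.4$, and about $1.89$ for base rates $0.2$ and $0.02$.

Both parts come from a single inequality. Our third theorem shows that, up to scale, calibration imposes nothing beyond this inequality and its equality case.

\begin{theorem}\label{thm:cone}
Fix $\rho_1$ and $\rho_2$. A $2\times2$ matrix $(a_{gh})$ of positive numbers is a multiple of the misranking rates of some score satisfying (A) if and only if
\[
\sqrt R\,a_{12}+\frac{a_{21}}{\sqrt R}<2\sqrt{a_{11}a_{22}}
\qquad\text{or}\qquad
\sqrt R\,a_{12}=\frac{a_{21}}{\sqrt R}=\sqrt{a_{11}a_{22}}.
\]
\end{theorem}

\xhdr{Weaker forms of balance}
Theorem~\ref{thm:cone} lets us test the relaxations of (B) and (C) found in the literature. One asks only for $r_{11}=r_{22}$ and $r_{12}=r_{21}$ \cite{beutel,ncgw}. This is compatible with calibration and imperfect prediction at all base rates: take $a_{11}=a_{22}=1$ and $a_{12}=a_{21}$ small.

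Another compares each person with the whole opposite class \cite{beutel,kz,ncgw}. Let $p_t$ and $q_t$ be the shares of group $t$ in the positive and negative classes. We say that a score has \emph{marginal balance} if $\sum_g p_g r_{gh}$ does not depend on $h$ and $\sum_h q_h r_{gh}$ does not depend on $g$. Here compatibility depends on how different the groups are.

\begin{corollary}\label{cor:marginal}
Fix positive group sizes and base rates $\rho_1>\rho_2$. There is an imperfect score with (A) and marginal balance if and only if $\sqrt{p_2}+\sqrt{q_1}>1$.
\end{corollary}

For groups of equal size with base rates $\rho>1/2$ and $1-\rho$, this condition is $\rho<3/4$.

\xhdr{Outcomes with more than two values}
Pairwise criteria are also used for regression \cite{ncgw} and survival analysis \cite{wang}. In Section~\ref{sec:ordered} we extend the impossibility to these settings, assuming that a higher score means a higher hazard at all times. Calibration and equal nonzero misranking rates then force the groups to have the same outcome distribution over the period of observation. An example shows that the assumption cannot be weakened to stochastic dominance.

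\subsection{Further Related Work}

Chouldechova \cite{chouldechova} proved an impossibility theorem for binary classifiers concurrently with \cite{kmr}, and Pleiss et al.\ \cite{pleiss} treated general linear constraints on the average scores of the two classes. Elzayn and Goldin \cite{eg} recently gave an exact identity relating miscalibration, imbalance of average scores and mean squared error. They show that this form of the impossibility can fail for real-valued outcomes, and they restore it under assumptions that include monotonicity of group composition in the outcome. All these criteria compare statistics computed separately in each group, while $r_{12}$ and $r_{21}$ depend on both groups at once. Our result for real-valued outcomes makes no assumption on group composition.

Group-specific AUC measures were also proposed by Borkan et al.\ \cite{borkan}. Vogel et al.\ \cite{vogel} place such measures in a common family and study learning under the resulting constraints. Cui et al.\ \cite{cui} reduce cross-group disparity by changing how the groups' lists are interleaved.

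The tools we use have classical antecedents. Lemma~\ref{lem:gram} is a relative of the identity between energy distance and the $L^2$ distance of distribution functions \cite{sr}. The inequality of Lemma~\ref{lem:cs} can be read as a planar case of the reversed Minkowski inequality for coconvex sets \cite{kt,schneider}, applied to the regions above the unnormalized ROC curves, and we do not claim it as a new geometric fact. Comparing a pair by their hazards at the earlier event time, as in Section~\ref{sec:ordered}, is an idea used by Gandy and Matcham \cite{gm}.

\section{The Characterization Theorem}

\xhdr{Informal overview}
Measure scores by their odds $u=S/(1-S)$. Calibration says that at odds $u$ there are $u$ positive people for each negative one, in either group. Take one unit of negative people at odds $u$ in group 1 and one unit at odds $u'$ in group 2, together with the positive people who accompany them. The misranked cross-group pairs consist of a positive person at the lower level and a negative person at the higher level, so there are $\min(u,u')$ of them. Now $\min(u,u')$ is the inner product of the indicators of $(0,u)$ and $(0,u')$. Summing over levels expresses all counts of misranked pairs as inner products, and (B) then says that a certain vector has length zero.

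\xhdr{Definitions and notation}
It is convenient to work with the unconditional quantities
\[
e_{gh}=\E\,[\,Y(1-Y')\,\kappa(S,S')\,]=\rho_g(1-\rho_h)\,r_{gh}.
\]
Assume (A). Almost surely no negative person has score $1$ and no positive person has score $0$, so people with these scores are never in a misranked pair. Let $m_t$ be the measure on $(0,\infty)$ given by
\[
m_t(U)=\Pr\nolimits_t\big[\,Y=0,\ S/(1-S)\in U\,\big].
\]
By (A), the corresponding measure for the positive class is $u\,dm_t(u)$. Therefore
\begin{equation}\label{eq:e}
e_{gh}=\iint u\,\kappa(u,u')\,dm_g(u)\,dm_h(u').
\end{equation}
Let $\Phi_t(v)=m_t((v,\infty))$ for $v>0$. Inner products and norms are those of $L^2(0,\infty)$.

\xhdr{Counting misranked pairs}
The following lemma plays the role that the identity for total scores plays in \cite{kmr}.

\begin{lemma}\label{lem:gram}
Under (A), $e_{gh}+e_{hg}=\ip{\Phi_g}{\Phi_h}$ for all $g,h$. In particular $\|\Phi_t\|^2=2e_{tt}<\infty$.
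\end{lemma}
\begin{proof}
For all $u,u'>0$,
\[
u\,\kappa(u,u')+u'\kappa(u',u)=\min(u,u')=\int_0^\infty \ind[u>v]\,\ind[u'>v]\,dv.
\]
Integrate against $dm_g(u)\,dm_h(u')$. The left side gives $e_{gh}+e_{hg}$ by \eqref{eq:e}, and the right side gives $\ip{\Phi_g}{\Phi_h}$ by Tonelli's theorem.
\end{proof}

\xhdr{Balance for the two classes}
Let $F_t=\Phi_t/(1-\rho_t)$. Then $F_t(v)$ is the false positive rate in group $t$ at the score threshold $v/(1+v)$. Dividing Lemma~\ref{lem:gram} by $(1-\rho_g)(1-\rho_h)$ gives $\ip{F_g}{F_h}=o_gr_{gh}+o_hr_{hg}$, and so
\begin{equation}\label{eq:square}
o_1(r_{11}-r_{12})+o_2(r_{22}-r_{21})=\tfrac12\,\|F_1-F_2\|^2 .
\end{equation}
If (B) holds, the left side is zero.\footnote{Some authors count a tie as a full error. This adds $\sum_u u\,m_g(\{u\})m_h(\{u\})$ to the right side of Lemma~\ref{lem:gram}, and hence a further sum of squares to the right side of \eqref{eq:square}. Theorem~\ref{thm:exact} therefore holds under that convention too.} So $F_1=F_2$ almost everywhere, and by right-continuity everywhere. The two negative classes thus have the same distribution of scores. The converse holds because $r_{gh}$ depends on $h$ only through this distribution.

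Replacing $(S,Y)$ by $(1-S,1-Y)$ preserves (A), exchanges the classes, and transposes the matrix $(r_{gh})$. This gives the statement about (C).

\xhdr{The base rates}
Suppose all three conditions hold. By what we have just shown, the negative classes have a common average score $x$, and the positive classes have a common average score $y$. We can now finish as in \cite{kmr}. Calibration gives $\E_tS=\rho_t$, that is,
\[
(1-\rho_t)\,x+\rho_t\,y=\rho_t\qquad(t=1,2).
\]
If $\rho_1\ne\rho_2$, the only solution is $(x,y)=(0,1)$, and then $S=Y$ almost surely. This proves Theorem~\ref{thm:exact}.

\xhdr{Some comments on multiple queries}
In search and recommendation, pairs are formed within a query and the rates are pooled over queries. Suppose that (A) holds within each query $\omega$, and that the mix of groups does not depend on $\omega$. The pooled rates are then $\E_\omega e_{gh}(\omega)/\E_\omega[\rho_g(\omega)(1-\rho_h(\omega))]$. Lemma~\ref{lem:gram} gives $e_{12}+e_{21}\le e_{11}+e_{22}$ for each $\omega$. If the pooled rates all equal $r$, averaging this inequality yields $r\,\E_\omega(\rho_1(\omega)-\rho_2(\omega))^2\le0$. So $r=0$, or the base rates agree in almost every query.

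\section{The Approximate Theorem}

Here we prove the inequalities in Theorem~\ref{thm:approx}; Section~\ref{sec:tight} shows that they are tight. We first bound the cross-group errors by the within-group errors for calibrated scores. We then check that recalibrating an arbitrary score changes the two sides in a controlled way.

\begin{lemma}\label{lem:cs}
Under (A), $e_{12}+e_{21}\le2\sqrt{e_{11}e_{22}}$. If equality holds, then $e_{12}=e_{21}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gram}, this is the Cauchy--Schwarz inequality for $\Phi_1$ and $\Phi_2$. In the case of equality, one of these functions is a nonnegative multiple of the other. The same is then true of $m_1$ and $m_2$, and \eqref{eq:e} gives $e_{12}=e_{21}$.
\end{proof}

Dividing by $\sqrt{\rho_1(1-\rho_1)\rho_2(1-\rho_2)}$, we obtain
\begin{equation}\label{eq:cone}
\sqrt R\,r_{12}+\frac{r_{21}}{\sqrt R}\le2\sqrt{r_{11}r_{22}} .
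\end{equation}
The left side is at least $(\sqrt R+1/\sqrt R)\,r_{\min}$ and the right side is at most $2r_{\max}$. This gives the inequality in part (i). With more groups, apply it to those with the largest and smallest base rates.

\xhdr{If calibration is approximate}
An individual rate $r_{12}$ can change greatly when scores are perturbed slightly. The sum $e_{12}+e_{21}$ is stable.

\begin{lemma}\label{lem:robust}
Every score satisfies $e_{12}+e_{21}\le2\sqrt{e_{11}e_{22}}+\eps_1+\eps_2$.
\end{lemma}
\begin{proof}
In group $t$, let $\hat S=\E_t[Y\mid S]$. This score satisfies (A); let $\hat e_{gh}$ be its errors. For independent people from groups $g$ and $h$, write $\kappa=\kappa(S,S')$. Conditioning on the scores gives
\begin{align*}
e_{gh}+e_{hg}&=\E\big[\kappa\hat S+(1-\kappa)\hat S'-\hat S\hat S'\big],\\
\hat e_{gh}+\hat e_{hg}&=\E\big[\min(\hat S,\hat S')-\hat S\hat S'\big].
\end{align*}
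The difference is $\E Z$, where $Z=\kappa\hat S+(1-\kappa)\hat S'-\min(\hat S,\hat S')\ge0$. Taking $g=h$ shows that $\hat e_{tt}\le e_{tt}$.

We claim that $Z\le|\hat S-S|+|\hat S'-S'|$. By symmetry assume $\hat S\ge\hat S'$, so that $Z=\kappa\,(\hat S-\hat S')$. If $S>S'$ then $Z=0$. Otherwise $Z\le\hat S-\hat S'\le(\hat S-S)+(S'-\hat S')$, as claimed. Hence $e_{12}+e_{21}\le\hat e_{12}+\hat e_{21}+\eps_1+\eps_2$, and we finish by applying Lemma~\ref{lem:cs} to $\hat S$.
\end{proof}

Now assume the hypotheses of part (ii), and let $d=\rho_1(1-\rho_2)+\rho_2(1-\rho_1)\le1$. Note that $\rho_1(1-\rho_1)+\rho_2(1-\rho_2)=d-(\rho_1-\rho_2)^2$. By Lemma~\ref{lem:robust},
\[
d\,r_{\min}\le e_{12}+e_{21}\le e_{11}+e_{22}+2\eps\le\big(d-(\rho_1-\rho_2)^2\big)\,r_{\max}+2\eps .
\]
Thus $r_{\max}(\rho_1-\rho_2)^2\le d\,(r_{\max}-r_{\min})+2\eps\le3\eps$.

\xhdr{If calibration is given up}
A designer who uses only the order of the scores may not care about calibration. The trade-off then reappears as a loss of accuracy.

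\begin{corollary}
Let $S$ be any score with finitely many values that satisfies (B) and (C). The two groups can be re-interleaved, without changing the order inside either, so that the probability $e_{12}+e_{21}$ of a misranked cross-group pair is divided by at least $\frac12(\sqrt R+1/\sqrt R)$.
\end{corollary}
\begin{proof}
We pool adjacent violators, as in \cite{fn}. In each group, start with one block for each score value of positive probability. Suppose a block with positive and negative masses $(a,b)$ lies directly below one with masses $(a',b')$, and $ab'\ge a'b$. Merge them. This replaces a term $ab'$ in $e_{tt}$ by $(ab'+a'b)/2$, which is no larger.

When no merge is possible, the blocks' fractions of positives are strictly increasing. These fractions define a score $\hat S$ that satisfies (A) and has $\hat e_{tt}\le e_{tt}$. Rank people by $\hat S$, then by group, then by $S$. The order inside each group is unchanged. Two tied blocks from different groups have $ab'=a'b$, so breaking their tie does not affect the total cross-group error. That error is therefore $\hat e_{12}+\hat e_{21}\le2\sqrt{e_{11}e_{22}}$. Since the four original rates are equal, $e_{12}+e_{21}=(\sqrt R+1/\sqrt R)\sqrt{e_{11}e_{22}}$.
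\end{proof}

\section{The Misranking Rates of Calibrated Scores}

For constructions, we run the definition of $m_t$ backwards. Let $m_t$ be any measure on $(0,\infty)$ with
\begin{equation}\label{eq:fit}
\int dm_t\le1-\rho_t,\qquad \int u\,dm_t(u)\le\rho_t .
\end{equation}
Place negative mass $dm_t(u)$ and positive mass $u\,dm_t(u)$ at the score $u/(1+u)$. Give the remaining negatives the score $0$ and the remaining positives the score $1$. The result satisfies (A), has base rate $\rho_t$, and has errors given by \eqref{eq:e}.

Multiplying all the $m_t$ by $\lambda$ multiplies all the errors by $\lambda^2$. So when the measures have finite support and only the ratios between errors matter, we can always arrange \eqref{eq:fit}.

\subsection{Characterization for Two Groups}

We prove Theorem~\ref{thm:cone}. Let $b_{gh}=\rho_g(1-\rho_h)a_{gh}$. The two alternatives in the theorem become
\begin{equation}\label{eq:alt}
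b_{12}+b_{21}<2\sqrt{b_{11}b_{22}}\qquad\text{or}\qquad b_{12}=b_{21}=\sqrt{b_{11}b_{22}}.
\end{equation}
Necessity is Lemma~\ref{lem:cs}. For sufficiency, we find finitely supported measures for which \eqref{eq:e} equals $b_{gh}$. Write $\delta_u$ for the unit mass at $u$. In the second alternative, take $m_t=\sqrt{2b_{tt}}\,\delta_1$.

In the first alternative, the number
\[
\theta=\frac{4b_{11}b_{22}-2b_{12}b_{21}}{b_{12}^2+b_{21}^2}
\]
is greater than $1$. Take $m_1=x\,\delta_1$ and $m_2=y\,\delta_{1/\theta}+z\,\delta_\theta$, where $x=\sqrt{2b_{11}}$, $y=\theta b_{21}/x$ and $z=b_{12}/x$. Then \eqref{eq:e} gives $e_{11}=x^2/2=b_{11}$, $e_{12}=xz=b_{12}$, $e_{21}=xy/\theta=b_{21}$, and
\[
e_{22}=\frac{y^2}{2\theta}+\frac{yz}{\theta}+\frac{\theta z^2}{2}
=\frac{\theta\,(b_{12}^2+b_{21}^2)+2b_{12}b_{21}}{4b_{11}}=b_{22}.
\]
This proves the theorem, and shows that five score values always suffice.

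\subsection{The Threshold for Marginal Balance}

We prove Corollary~\ref{cor:marginal}. Let $c_{gh}=p_gq_hr_{gh}$, so that $r=\sum_{g,h}c_{gh}$ is the misranking rate of the whole population. If $n_t$ is the population share of group $t$ and $\rho$ is the overall base rate, then $c_{gh}=n_gn_he_{gh}/(\rho(1-\rho))$. Hence Lemma~\ref{lem:cs} and the criterion \eqref{eq:alt} keep the same form when written for $(c_{gh})$. By Lemma~\ref{lem:gram}, a calibrated score has $r=0$ exactly when $m_1=m_2=0$, that is, when it is perfect.

Suppose $r>0$. Marginal balance says that $(c_{gh})$ has row sums $rp_g$ and column sums $rq_h$. Equivalently, for some real $\gamma$,
\begin{equation}\label{eq:marg}
(c_{gh})=r\begin{pmatrix}p_1q_1+\gamma&p_1q_2-\gamma\\ p_2q_1-\gamma&p_2q_2+\gamma\end{pmatrix}.
\end{equation}
We have $p_1q_2-p_2q_1=p_1-q_1$, which is positive because $\rho_1>\rho_2$. Expanding gives
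\[
c_{12}-c_{21}=r\,(p_1-q_1)>0,\qquad
4c_{11}c_{22}-(c_{12}+c_{21})^2=r^2\big(4\gamma-(p_1-q_1)^2\big).
\]
Since $c_{12}\ne c_{21}$, the inequality of Lemma~\ref{lem:cs} is strict, and so $4\gamma>(p_1-q_1)^2$. Since $c_{21}\ge0$, we also have $\gamma\le p_2q_1$. It is therefore necessary that
\begin{equation}\label{eq:thresh}
(p_1-q_1)^2<4p_2q_1 .
\end{equation}
Conversely, if \eqref{eq:thresh} holds, choose $\gamma$ strictly between $(p_1-q_1)^2/4$ and $p_2q_1$. The matrix \eqref{eq:marg} is then positive and satisfies the first alternative of \eqref{eq:alt}, so it is attained for some $r>0$.

Finally, substituting $p_2=1-p_1$ turns \eqref{eq:thresh} into $(p_1+q_1)^2<4q_1$. This is equivalent to $p_2>(1-\sqrt{q_1})^2$, and hence to $\sqrt{p_2}+\sqrt{q_1}>1$.

\subsection{Tightness of the Approximate Theorem}\label{sec:tight}

To come as close as possible to equal rates, we give all uncertain people nearly the same score. We then use the small remaining differences to divide the cross-group errors evenly.

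\begin{lemma}\label{lem:tight}
Fix base rates for any number of groups, with largest odds ratio $R$. For every $0<r<1/(2\sqrt R)$ and every $\xi>0$, there is a score satisfying (A) such that, for all $g$ and $h$,
\[
\frac{2\sqrt{o_go_h}}{o_g+o_h}\,r\ \le\ r_{gh}\ \le\ (1+\xi)\,\frac{2\sqrt{o_go_h}}{o_g+o_h}\,r .
\]
\end{lemma}
\begin{proof}
Since $4r^2R<1$, there is a $c$ with $2r\,o_t<c<o_t/(2r)$ for all $t$. Let $x_t=\sqrt{2r\rho_t(1-\rho_t)/c}$. Then $x_t<1-\rho_t$ and $cx_t<\rho_t$. Decreasing $\xi$ if necessary, we may assume that $(1+\xi)cx_t\le\rho_t$ for all $t$.

Let $V_t\in[0,1]$ have $\Pr[V_t>v]=(1-v)^{o_t}$, and let $m_t$ be $x_t$ times the distribution of $c(1+\xi V_t)$. These measures satisfy \eqref{eq:fit}. For independent draws,
\[
\Pr[V_g<V_h']=\int_0^1o_g(1-v)^{o_g+o_h-1}\,dv=\frac{o_g}{o_g+o_h}.
\]
By \eqref{eq:e}, $e_{gh}$ lies between $cx_gx_h\,o_g/(o_g+o_h)$ and $1+\xi$ times this number. The lemma follows because $cx_gx_h/(\rho_g(1-\rho_h))=2r\sqrt{o_h/o_g}$.
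\end{proof}

These scores have $r_{\max}/r_{\min}\le\frac12(1+\xi)(\sqrt R+1/\sqrt R)$, so the factor in Theorem~\ref{thm:approx}(i) cannot be increased. They need not be close to perfect: their within-group AUC can be near any value above $1-1/(2\sqrt R)$.

For part (ii), let $0<\beta\le1/4$, $\rho_1=(1+\beta)/2$ and $\rho_2=(1-\beta)/2$. Then $\sqrt R=(1+\beta)/(1-\beta)$, and Lemma~\ref{lem:tight} applies with $r=\beta$. For small enough $\xi$,
\[
r_{\max}-r_{\min}\le\beta\Big(1+\xi-\frac{1-\beta^2}{1+\beta^2}\Big)\le2\beta^3 .
\]
So the hypotheses hold with $\eps=2\beta^3$, while $r_{\max}$ and $\rho_1-\rho_2$ are both at least $(\eps/2)^{1/3}$. Theorem~\ref{thm:approx} is now proved.

\section{Real-Valued Outcomes and Survival Times}\label{sec:ordered}

Now let each person have a real score $S$ and a real outcome $T$. We think of $T$ as the time of an event, with high scores meant to indicate early events. For a regression label $Y$, take $T=-Y$.

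\xhdr{Comparable pairs}
Each pair is observed up to a horizon $H\in(-\infty,\infty]$. We assume that $H$ is independent of the two people's scores and outcomes, and that its distribution does not depend on their groups. For independent people from groups $g$ and $h$, let
\[
D_{gh}=\Pr[T<T',\,T\le H],\qquad
e_{gh}=\E\big[\ind[T<T',\,T\le H]\,\kappa(S,S')\big].
\]
We assume $D_{gh}>0$ and set $r_{gh}=e_{gh}/D_{gh}$.

With $H=\infty$, the numbers $1-r_{gh}$ are the pairwise accuracies of \cite{ncgw} and the group-conditional concordance indices of \cite{wang}, up to the convention for ties. A constant $H$ gives a truncated index. Taking $H$ to be the smaller of two independent, identically distributed censoring times gives Harrell's index. Let $w(\tau)=\Pr[H\ge\tau]$, and call $\{\tau:w(\tau)>0\}$ the \emph{observation window}.

\xhdr{Calibration and hazards}
Let $\nu$ be either Lebesgue measure or counting measure on a countable set. We use two conditions.
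\begin{itemize}
\item[(A$^*$)] \emph{Calibration in distribution}: given $S=s$, the outcome has the same density $f_s$ with respect to $\nu$ in both groups. We take $f_s(\tau)$ to be jointly measurable and write $G_s(\tau)=\int_{(\tau,\infty)}f_s\,d\nu$.
\item[(M)] \emph{Monotone hazards}: if $s<s'$, then $f_s(\tau)G_{s'}(\tau)\le f_{s'}(\tau)G_s(\tau)$ for all $\tau$.
\end{itemize}
Condition (M) holds in proportional hazards models. It also follows from the monotone likelihood ratio property $f_s(\tau)f_{s'}(\tau')\le f_{s'}(\tau)f_s(\tau')$ for $\tau<\tau'$, by integrating over $\tau'$. So it covers binary outcomes, Poisson regression and Gaussian regression with constant variance.

\begin{theorem}\label{thm:ordered}
Suppose (A$^*$), (M), (B) and (C) hold. Then all four misranking rates are zero, or the two groups' distributions of $T$ agree on the observation window.
\end{theorem}

The idea is that each time $\tau$ poses a binary problem, between the people whose event occurs at $\tau$ and those who survive past it. Summing over $\tau$ shows that misranked pairs are no more frequent across groups than within them. Comparable pairs, on the other hand, are no less frequent across groups. Equal nonzero rates require equality in both comparisons.

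\begin{proof}
We first count misranked pairs. For $a,b,a',b'\ge0$,
\begin{equation}\label{eq:min}
\min(ab',a'b)=\int_0^\infty b\,\ind[a>vb]\cdot b'\,\ind[a'>vb']\,dv .
\end{equation}
Indeed, both sides vanish if $bb'=0$, and otherwise both equal $bb'\min(a/b,a'/b')$. Writing $\kappa=\kappa(S,S')$, and using (A$^*$) and then (M), we get
\begin{align*}
e_{gh}+e_{hg}
&=\int w(\tau)\,\E\big[\kappa f_S(\tau)G_{S'}(\tau)+(1-\kappa)f_{S'}(\tau)G_S(\tau)\big]\,d\nu(\tau)\\
&=\int w(\tau)\,\E\min\big(f_S(\tau)G_{S'}(\tau),\,f_{S'}(\tau)G_S(\tau)\big)\,d\nu(\tau).
\end{align*}
Define $\Psi_t(\tau,v)=\E_t\big[G_S(\tau)\,\ind[f_S(\tau)>vG_S(\tau)]\big]$. By \eqref{eq:min} and independence, $e_{gh}+e_{hg}=\ip{\Psi_g}{\Psi_h}$, where the inner product is now taken with respect to $w(\tau)\,d\nu(\tau)\,dv$. Hence
\begin{equation}\label{eq:num}
2(e_{11}+e_{22}-e_{12}-e_{21})=\|\Psi_1-\Psi_2\|^2 .
\end{equation}

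Next we count comparable pairs. Let $L_t(\tau)=\Pr_t[T>\tau]$ and $\pi_t(\tau)=\Pr_t[T=\tau]$. A pair is comparable in neither direction exactly when both outcomes exceed $H$ or $T=T'\le H$. So
\[
D_{gh}+D_{hg}=1-\E\,[L_g(H)L_h(H)]-\sum_\tau w(\tau)\pi_g(\tau)\pi_h(\tau).
\]
It follows that $2(D_{11}+D_{22}-D_{12}-D_{21})=-K$, where
\[
K=\E\,\big(L_1(H)-L_2(H)\big)^2+\sum_\tau w(\tau)\big(\pi_1(\tau)-\pi_2(\tau)\big)^2 .
\]

By (B) and (C), $e_{gh}=rD_{gh}$ for a single $r\ge0$. Substituting into \eqref{eq:num} gives
\[
\|\Psi_1-\Psi_2\|^2+rK=0,
\]
so both terms vanish. If $\nu$ is counting measure and $r>0$, then $K=0$ gives $\pi_1=\pi_2$ on the window, as required.

If $\nu$ is Lebesgue measure, we use the first term. We have
\[
\int_0^\infty\Psi_t(\tau,v)\,dv=\E_t\big[f_S(\tau)\,\ind[G_S(\tau)>0]\big].
\]
For each $s$, the set $\{\tau:G_s(\tau)=0\}$ is empty or a half-line of probability zero under $f_s$. The right side is therefore a density for $T$ in group $t$. Since $\|\Psi_1-\Psi_2\|=0$, the two densities agree almost everywhere on the window.
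\end{proof}

\xhdr{Stochastic dominance is not enough}
Let $T=-(S+Z)$, where $Z$ is independent of $S$ and uniform on $[-2,-\frac32]\cup[\frac32,2]$ in both groups, and let $H=\infty$. Then (A$^*$) holds, and a higher score makes $T$ stochastically smaller. In group 1, let $S$ take the values $-5,0,5$ with probabilities $\frac14,\frac12,\frac14$. In group 2, let $S$ be uniform on $\{-3,-2,2,3\}$.

Each group is symmetric under $(S,Z)\mapsto(-S,-Z)$, so $e_{gh}=e_{hg}$ and $D_{gh}=\frac12$. Hence $r_{gh}=e_{gh}+e_{hg}=\E\,\varphi(|S-S'|)$, where $\varphi(d)=\Pr[Z-Z'>d]$. Here $\varphi(0)=\frac12$, $\varphi(d)=\frac14$ for $1\le d\le3$, and $\varphi(d)=0$ for $d\ge4$. Thus
\[
r_{11}=\tfrac38\cdot\tfrac12,\qquad
r_{22}=\tfrac14\cdot\tfrac12+\tfrac14\cdot\tfrac14,\qquad
r_{12}=r_{21}=\tfrac34\cdot\tfrac14 .
\]
All four rates equal $3/16$. Yet $T<-5$ has probability $1/8$ in group 1 and probability $0$ in group 2.

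\section{Conclusion}

Judging a score by the order it induces does not remove the conflict between calibration and equal errors. Suppose a clinic ranks patients by a calibrated but imperfect estimate of their risk for a condition that is more common in one group. Then the chance that an affected patient waits behind an unaffected one must depend on the groups of the two patients. The unavoidable dependence is mild when the base rates are close, and it grows like the square root of the odds ratio when they are far apart.

Several questions remain. Theorem~\ref{thm:cone} describes the attainable rates up to a common factor, and we have not determined the full attainable set at each fixed level of accuracy. Our constructions are free to choose the distribution of risk, so finding the least disparity achievable from a given set of features is a separate, algorithmic problem. It would also be useful to understand pairwise criteria that give extra weight to errors near the top of the list.

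\section*{Appendix: Hardness of Recognizing Trade-Offs Among Many Groups}

Theorem~\ref{thm:approx}(i) holds for any number $k$ of groups. A description as simple as Theorem~\ref{thm:cone} is unlikely to exist for general $k$, for the following reason. A symmetric matrix $Q$ is \emph{copositive} if $x^\top Qx\ge0$ for all vectors $x\ge0$. Deciding whether a rational symmetric matrix is copositive is co-NP-complete \cite{mk}.

Fix base rates for the $k$ groups and a symmetric $k\times k$ matrix $Q$. We claim that
\begin{equation}\label{eq:valid}
\sum_{g,h}Q_{gh}\,\rho_g(1-\rho_h)\,r_{gh}\ge0
\end{equation}
holds for every score satisfying (A) if and only if $Q$ is copositive.

By Lemma~\ref{lem:gram}, the left side of \eqref{eq:valid} equals $\frac12\int_0^\infty\Phi(v)^\top Q\,\Phi(v)\,dv$, where $\Phi=(\Phi_1,\dots,\Phi_k)\ge0$. So copositivity is sufficient. Conversely, suppose $x\ge0$ and $x^\top Qx<0$. Take $m_t=\lambda x_t\delta_1$, with $\lambda>0$ small enough for \eqref{eq:fit}. The left side of \eqref{eq:valid} is then $\frac12\lambda^2x^\top Qx<0$.

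It is therefore co-NP-hard to decide whether a given linear inequality among the $k^2$ misranking rates is a consequence of calibration.

\end{document}
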